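\documentclass[a4paper]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{paralist}

\newcommand{\incN}{\texttt{inc}}
\newcommand{\decN}{\texttt{dec}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Limits of Preprocessing in Abstraction-Based Neural Network
  Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  One way to verify a large neural network is to merge its neurons and
  verify the smaller network that results. The framework of Elboher,
  Gottschlich and Katz prepares for this by preprocessing the network into
  an equivalent one, in which the output is monotone in every hidden neuron.
  We ask how much a better preprocessing step, still independent of the
  query, could achieve. We construct a network with $n$ neurons in two
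  hidden layers, and a family of robustness queries that linear relaxation
  proves without branching. For every polynomial-size preprocessing in which
  monotonicity follows from the signs of the weights, as it does in the
  existing construction, almost all of these queries require abstractions
  with $\Omega(n/\log^8 n)$ neurons. This bound is unconditional, is tight
  up to the polylogarithmic factor, and holds for every merging rule in
  which an abstract neuron bounds the neurons it replaces. In contrast, if
  monotonicity need not follow from the signs, then a polynomial-size
  preprocessing allows the same queries to be proved with polylogarithmically
  many neurons, using the usual max/min rule with interval weights in the
  first layer. Thus, the framework's definition of increasing and decreasing
  neurons can be exponentially more powerful than its construction of them.
\end{abstract}

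\section{Introduction}

Deep neural networks (DNNs) now appear in systems whose failures are costly,
and this has created a demand for proofs that they behave correctly. Such
proofs are expensive. The verification problem is
NP-complete~\cite{reluplex}, and the running time of complete solvers grows
quickly with the number of neurons.

Elboher, Gottschlich and Katz~\cite{egk} addressed this problem through
abstraction and refinement~\cite{cegar}. Their framework has two phases.
\emph{Preprocessing} turns the DNN into an equivalent one, at most four times
larger, in which each hidden neuron is labeled \incN{} or \decN{} according
to the direction in which it moves the output. \emph{Abstraction} then merges
neurons with equal labels, in a way that can only raise the output. A
complete solver examines the merged network, and merges are undone until its
answer is conclusive. Later work reduced the preprocessing factor to two and
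added further abstraction steps~\cite{cohen,narv}.

The final abstraction is sometimes small, and sometimes not: in one of the
experiments of~\cite{egk} it was, on average, larger than the original DNN.
It is easy to build networks on which merging does badly. However, such
examples say little about the framework, because merging acts on weights, and
the same function can be written with very different weights. A better
preprocessing step might expose structure that the given weights hide. It
could add layers, or add many auxiliary neurons whose only purpose is to be
merged well. Since only the abstraction reaches the solver, even a polynomial
increase in size could be acceptable.

In this paper we study how far this idea can go, when preprocessing is
performed once for the network and before the input region is known, as
in~\cite{egk}. The answer depends on a distinction that is implicit in that
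paper. Its \emph{definition} of the labels is semantic: the output must be
monotone in each hidden neuron. We call such labels \emph{valid}. Its
\emph{construction} produces something more special, namely labels that agree
with the sign of every weight. We call these \emph{sign-consistent}.

Our main result is that sign-consistent preprocessing of polynomial size
cannot guarantee more than a polylogarithmic reduction. We give an explicit
DNN with $n$ neurons, and a distribution of robustness queries that are easy
for linear relaxation, with the following property. Take any sign-consistent
network of polynomial size and arbitrary depth that computes, or just
approximates, the same function. Then almost every query requires an
abstraction with $\Omega(n/\log^8 n)$ neurons. The partition may be chosen
optimally for each query, and the merging rule is arbitrary, as long as each
abstract neuron bounds the neurons it replaces. No complexity assumption is
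used.

The proof is a reduction to monotone circuit complexity. The difficulty is
that an abstraction is analyzed \emph{exactly}, so that it retains
correlations between its neurons and can compute in a non-monotone way. We
show that $k$ abstract neurons in the first layer can retain such information
in only $k$ directions of the input space. On a network built from many
independent blocks, most blocks are then effectively analyzed by a monotone
circuit.

Our contributions are the following:
\begin{inparaenum}[(i)]
\item we prove the lower bound just described (Theorem~\ref{thm:lower});
\item we show that a size restriction is necessary for it, as a
  sign-consistent preprocessing of quasi-polynomial size brings the
  abstractions down to nine neurons (Proposition~\ref{prop:large}); and
\item we show that sign-consistency is necessary as well. With valid labels,
  a polynomial-size preprocessing of any DNN allows merging to reproduce any
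  polynomial-time verifier for grid boxes that is monotone under box
  inclusion, using eight neurons in each hidden layer after the first
  (Theorem~\ref{thm:upper}). On our hard queries, this construction yields
  abstractions of polylogarithmic total size.
\end{inparaenum}
Both upper bounds use the max/min rule of~\cite{egk,narv}, with interval
weights in the first layer to account for negative inputs.

Section~\ref{sec:background} fixes the definitions.
Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:upper} gives the two constructions, which we compare with it
in Section~\ref{sec:comparison}. Related work appears in
Section~\ref{sec:related}, and open questions in
Section~\ref{sec:conclusion}.

\section{Background}
\label{sec:background}

\subsection{Neural Networks and Their Verification}

A DNN $M$ with $L\geq 1$ hidden layers maps $z_0=x\in\R^d$ to the number
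$M(x)=W_{L+1}z_L+B_{L+1}$, where $z_i=\relu(W_iz_{i-1}+B_i)$ for
$1\leq i\leq L$. Weights and biases are arbitrary reals, and $w(u,v)$ is the
weight of the edge from $u$ to $v$. The \emph{size} $|M|$ is the number of
hidden neurons. The \emph{suffix} $M^{[i]}$ is the output, regarded as a
function of the values in hidden layer $i$. By the first layer we always mean
the first hidden layer.

A \emph{query} consists of a polyhedron $P$ and a threshold $c$, and asks for
an $x\in P$ whose output exceeds $c$. A function \emph{proves} the query if
it is at most $c$ throughout $P$.

\subsection{Labels}

A \emph{labeling} assigns to each hidden neuron $v$ either $\sigma(v)=1$
(\incN{}) or $\sigma(v)=-1$ (\decN{}). The output has label $1$.

\begin{definition}
  A labeling is \emph{valid} if every suffix $M^{[i]}$ is nondecreasing in
  its \incN{} arguments and nonincreasing in its \decN{} arguments. It is
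  \emph{sign-consistent} if $\sigma(u)\sigma(v)w(u,v)\geq 0$ for every edge
  that leaves a hidden neuron $u$.
\end{definition}

Validity is the definition used in~\cite{egk}, with weak inequalities to
allow for inactive ReLUs. Sign-consistency implies validity, but the converse
fails. For example, let $u$ feed two neurons $v_1=v_2=\relu(u)$, and let the
output be $2v_1-v_2$. Then $u$ is \incN{}, although it has a positive edge to
the \decN{} neuron $v_2$.

The preprocessing of~\cite{egk} is sign-consistent. It also classifies
neurons by the signs of their outgoing weights. Liu et al.\ showed that this
second classification can be dropped, and that every DNN becomes
sign-consistent after each hidden neuron is split into at most two
copies~\cite[Section~4.1]{narv}. We drop it too.

\subsection{Abstraction}

Partition each hidden layer into \emph{classes} of neurons with the same
label. The operator of~\cite{egk,narv} replaces each class with one neuron.
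Outgoing weights are added up. Incoming weights and biases are replaced with
their maximum in an \incN{} class, and with their minimum in a \decN{} class.
We apply the operator layer by layer, from the first to the last, and call
the result a \emph{standard abstraction}.

This rule is sound only when the preceding layer is nonnegative. In the first
layer we therefore write $x_e=x_e^+-x_e^-$, and apply the rule to the weights
of the positive part $x_e^+$ and of the negative part $x_e^-$ separately.
Equivalently, the merged neuron has an interval of weights on each input, as
in~\cite{inn}, and uses the worst endpoint. Nothing changes on nonnegative
inputs. The \emph{size} of an abstraction is its number of classes. The parts
$x_e^{\pm}$ are not counted, in either the upper or the lower bounds.

Our lower bound applies to a wider notion.

\begin{definition}
  \label{def:merge}
  A function $\bar M$ is a \emph{merge abstraction} of $M$, for a given
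  partition, if for each input $z_0=x$ there are vectors $z_1,\ldots,z_L$,
  constant on classes, such that $\bar M(x)\geq W_{L+1}z_L+B_{L+1}$ and
  \[
    \sigma(v)\,z_i[v]\ \geq\ \sigma(v)\,\relu(W_iz_{i-1}+B_i)[v]
  \]
  for every neuron $v$ of every hidden layer $i$.
\end{definition}

Under a valid labeling,
$M(x)\leq M^{[1]}(z_1)\leq\cdots\leq M^{[L]}(z_L)\leq\bar M(x)$, so merge
abstractions are sound. They include the standard ones, and those obtained by
merging in any other order. Indeed, every merge preserves the fact that the
weight from a class $C$ to an \incN{} class $C'$ is at least
$\sum_{u\in C}w(u,v)$ for each $v\in C'$. The reverse inequality holds for
\decN{} classes, and biases behave in the same way. The definition also
includes the ideal rule, which gives each class exactly the largest (or
smallest) value of its members on the current input.

\section{A Lower Bound for Sign-Consistent Preprocessing}
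\label{sec:lower}

\subsection{The Network and the Queries}

For an $m\times m$ matrix $X$, let $f(X)=\relu(1-\operatorname{pen}(X))$,
where
\[
  \operatorname{pen}(X)=\sum_a\relu\Big(1-\sum_bX_{ab}\Big)
  +\sum_b\relu\Big(\sum_aX_{ab}-1\Big)+\sum_{a,b}\relu(-X_{ab}).
\]
Our network reads $r$ such matrices, called \emph{blocks}, and computes
\[
  N_{m,r}(X_1,\ldots,X_r)=f(X_1)+\cdots+f(X_r).
\]
It has $d=rm^2$ inputs and $n=r(m+1)^2$ neurons, and its weights and biases
lie in $\{-1,0,1\}$. It is already sign-consistent, with a \decN{} first
layer and an \incN{} second layer. We have $0\leq f\leq 1$, and $f=1$ on
permutation matrices. We identify the entries of a block with the edges of
the complete bipartite graph $K_{m,m}$, and subgraphs with their edge sets.

\begin{lemma}
  \label{lem:hall}
  Let $Y\subseteq K_{m,m}$ have no perfect matching, and let $\theta\geq 0$.
  If $X_e\leq\theta$ for all $e\notin Y$, then $f(X)\leq m^2\theta$.
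\end{lemma}
\begin{proof}
  By Hall's theorem, some set $I$ of rows has a neighborhood $H$ in $Y$ with
  $|H|<|I|$. Bounding each ReLU from below by its argument or by zero gives
  \begin{align*}
    \operatorname{pen}(X)
    &\geq\sum_{a\in I}\Big(1-\sum_bX_{ab}\Big)
      +\sum_{b\in H}\Big(\sum_aX_{ab}-1\Big)
      -\sum_{a\notin I,\,b\in H}X_{ab}\\
    &=|I|-|H|-\sum_{a\in I,\,b\notin H}X_{ab}.
  \end{align*}
  The last sum involves no edge of $Y$, so
  $\operatorname{pen}(X)\geq 1-m^2\theta$.
  \qed
\end{proof}

An \emph{odd cut} is a random graph obtained as follows. Color the $2m$
vertices of $K_{m,m}$ red and blue, uniformly subject to the number of red
vertices being odd, and keep the monochromatic edges. An odd cut has no
perfect matching. Let $y=(y_1,\ldots,y_r)$ consist of independent odd cuts,
and regard $y$ as a set of input coordinates. \emph{Query $y$} has threshold
$1/2$ and input region
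\[
  P_y=\{x:\ -R\leq x_e\leq R\text{ for }e\in y,\quad
  -2R\leq x_e\leq 0\text{ for }e\notin y\},\qquad R=d^4.
\]
This is an $L_\infty$ ball, whose radius can be given any other value by
rescaling the inputs. By Lemma~\ref{lem:hall}, $N_{m,r}$ vanishes on $P_y$.
The proof of the lemma uses only linear lower bounds on ReLUs. A verifier
that tightens bounds by linear programming will therefore find the entire
second layer inactive, without any case splits.

\begin{theorem}
  \label{thm:lower}
  Let $m$ be sufficiently large, and let $d=rm^2\leq 2^{m^{0.3}}$. Let $M$ be
  a sign-consistent DNN of size at most $2^{m^{0.3}}$, such that
  $M\geq N_{m,r}-1/4$ on $[-m,m]^d$. With probability at least $1-2^{-r}$
  over $y$, every merge abstraction of $M$ that proves query $y$ has more
  than $r/2$ classes in its first layer.
\end{theorem}

The hypothesis on the values of $M$ is met by equivalent networks, by
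over-approximations, and by networks that agree with $N_{m,r}$ to within
$1/4$ on $[-m,m]^d$. We prepare for the proof with three lemmas.

\subsection{Finding a Dominating Input}

A first-layer class is at least as large as the maximum of several affine
functions. Interval analysis would maximize each class separately, whereas a
complete verifier must use one input for all of them. This can matter: the
classes $\{x_1\}$ and $\{-x_1\}$ are never large together. The next lemma
confines this effect to $k$ directions. Once those are removed, a single
input of moderate norm makes all $k$ classes as large as they can be on the
unit ball. Norms and distances are Euclidean unless marked otherwise.

\begin{lemma}
  \label{lem:dominate}
  Let $C_1,\ldots,C_k$ be disjoint, finite, nonempty sets that index affine
  functions $\ell_u(x)=a_u\cdot x+b_u$ on $\R^p$, and let $\gamma>0$. There
  are a point $x^*$ with $\|x^*\|\leq 96k\sqrt p$ and a subspace $Z$ of
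  dimension at most $k$, such that for all $i$ and all $u\in C_i$,
  \[
    b_u+\dist(a_u,Z)\ <\ \max_{v\in C_i}\ell_v(x^*)+\gamma .
  \]
\end{lemma}
\begin{proof}
  We draw $x^*$ from a Gaussian distribution that suppresses one average
  gradient of each class. The averages must be taken over the functions that
  are largest under this same distribution, so we find them as a fixed
  point.

  Let $\varepsilon=1/(6k)$, $\lambda=16/\varepsilon^3$ and
  $\Gamma=8/\varepsilon=48k$. Choose $\eta>0$ with
  $\eta(1+2\Gamma\sqrt p)<\gamma$. For a vector $\pi$ with entries
  $\pi_u\in[0,1/\eta]$, define
  \[
    \mu_i=\sum_{u\in C_i}\pi_ua_u,\qquad
    D=\Big(I+\lambda\sum_i\mu_i\mu_i^{T}\Big)^{-1/2},\qquad
    \rho_u=\max(\|Da_u\|,\eta).
  \]
  These depend continuously on $\pi$. Map $\pi$ to the set of all vectors
  $(q_u/\rho_u)_u$ such that, on each $C_i$, $q$ is a probability
  distribution supported on the maximizers of $b_u+\rho_u$ in $C_i$. This
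  map has a closed graph, and its values are nonempty convex subsets of the
  cube from which $\pi$ was taken. By Kakutani's theorem, we can fix $\pi$
  and such a $q$ with $\pi_u=q_u/\rho_u$ for all $u$.

  Let $Z$ be the span of the $\mu_i$. The matrix $D$ is symmetric and is the
  identity on $Z^\perp$, so $\rho_u\geq\dist(a_u,Z)$. Put
  $h_i=\max_{u\in C_i}(b_u+\rho_u)$. It suffices to find $x^*$ such that each
  $C_i$ contains a $u$ with $\ell_u(x^*)>h_i-\gamma$.

  Let $\xi$ be a standard Gaussian vector, $x^*=\Gamma D\xi$, and
  $g_u=(Da_u)\cdot\xi/\rho_u$. By Markov's inequality, $\|\xi\|\leq 2\sqrt p$
  with probability at least $3/4$, and then $\|x^*\|\leq 96k\sqrt p$. For
  $u\in C_i$ with $q_u>0$ we have
  \[
    \ell_u(x^*)=h_i+\rho_u(\Gamma g_u-1).
  \]
  If one such $u$ has $\rho_u=\eta$, then $|g_u|\leq\|\xi\|$ shows that
  $\ell_u(x^*)>h_i-\gamma$ whenever $\|\xi\|\leq 2\sqrt p$.

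  Otherwise, $g_u$ is a standard normal variable for every such $u$, and so
  $\Pr[|g_u|\leq\varepsilon]\leq\varepsilon$. By Markov's inequality, with
  probability at least $1-2\varepsilon$ the indices with
  $|g_u|\leq\varepsilon$ have $q$-mass at most $1/2$, which gives
  $\sum_{u\in C_i}q_u|g_u|\geq\varepsilon/2$. On the other hand,
  $\sum_{u\in C_i}q_ug_u=(D\mu_i)\cdot\xi$ has variance
  \[
    \mu_i^TD^2\mu_i\leq\mu_i^T(I+\lambda\mu_i\mu_i^T)^{-1}\mu_i
    \leq 1/\lambda .
  \]
  By Chebyshev's inequality, its absolute value is at most $\varepsilon/4$
  with probability at least $1-\varepsilon$. When both events occur,
  $\sum_{u\in C_i}q_u\max(g_u,0)\geq\varepsilon/8$. Some $u\in C_i$ with
  $q_u>0$ then has $\Gamma g_u\geq 1$, that is, $\ell_u(x^*)\geq h_i$.

  The total probability of failure is at most $1/4+3\varepsilon k<1$.
  \qed
\end{proof}

The subspace $Z$ depends on the query, and its real coordinates could encode
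the query completely. We need to replace it with an object that has a short
description. This is done with a maximal-volume argument, in the manner
of~\cite{maxvol}.

\begin{lemma}
  \label{lem:skeleton}
  Let $A$ be a matrix with at most $d$ columns, $d\geq 2$, whose rows are
  within distance $1$ of a subspace $Z$ of dimension at most $k$. There is an
  invertible, possibly empty, submatrix $A_{U,J}$ with $|U|=|J|\leq k$ and
  the following property. For a column $e\notin J$, let $x^e$ be the unique
  vector that is supported on $J\cup\{e\}$, has entry $1$ at $e$, and is
  orthogonal to the rows in $U$. Then $\|x^e\|_\infty\leq 1$ and
  $\|Ax^e\|_\infty\leq d^2$.
\end{lemma}
\begin{proof}
  Among all square submatrices, choose one that maximizes
  $d^{-2|U|}|\det A_{U,J}|$, where the empty determinant is $1$. Let
  $\nu=|U|$ and $\delta=|\det A_{U,J}|>0$. By Cramer's rule, each entry of
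  $x^e$ on $J$ is, up to sign, a minor of order $\nu$ divided by $\delta$.
  Its absolute value is thus at most $1$. For $u\notin U$, the Schur
  complement formula gives
  $|(Ax^e)_u|=|\det A_{U\cup\{u\},J\cup\{e\}}|/\delta\leq d^2$. For $u\in U$
  the entry is zero.

  Suppose that $\nu>k$. Each entry of $A_{U,J}^{-1}$ is, up to sign, a minor
  of order $\nu-1$ divided by $\delta$, and so is at most $d^{-2}$ in
  absolute value. Hence $\|A_{U,J}\xi\|\geq d^2/\nu$ for all unit vectors
  $\xi$. Some unit vector supported on $J$ is orthogonal to $Z$, and it
  satisfies $\|A_{U,J}\xi\|\leq\sqrt\nu$. Thus
  $d^2\leq\nu^{3/2}\leq d^{3/2}$, a contradiction.
  \qed
\end{proof}

\subsection{Monotone Real Circuits}

In a \emph{monotone real circuit}~\cite{pudlak}, each gate computes an
arbitrary nondecreasing real function of at most two arguments. We need the
lower bound for perfect matching of Cavalar, G\"o\"os, Riazanov, Sofronova
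and Sokolov~\cite{matching}, in a form that allows real gates and has a very
small error probability. We derive it from their sunflower lemma. The
derivation follows their use of Razborov's approximation
method~\cite{razborov}, with real-valued approximators as in~\cite{pudlak},
and is included for completeness.

An \emph{$i$-matching} is a matching with $i$ edges. A family of at least two
$i$-matchings, with common intersection $K_0$, is an
\emph{$\varepsilon$-sunflower} if, with probability at least $1-\varepsilon$,
an odd cut contains $K\setminus K_0$ for some member $K$. Lemma~2
of~\cite{matching} states that, for an absolute constant $c_0$ and
$0<\varepsilon<1/2$, every family of at least
$(c_0\,i\log^2(i/\varepsilon))^i$ $i$-matchings contains an
$\varepsilon$-sunflower.

\begin{lemma}
  \label{lem:circuit}
  Let $m$ be sufficiently large, and let $t=\lceil 3m^{0.3}\rceil$. Let $F$
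  be a monotone real circuit with at most $2^t$ gates, whose inputs are the
  edge indicators of a subgraph of $K_{m,m}$. If $F(T)\geq\theta$ for every
  perfect matching $T$, then an odd cut $Y$ satisfies
  $\Pr[F(Y)<\theta]\leq m^{-t}$.
\end{lemma}
\begin{proof}
  Let $\varepsilon=m^{-12t}$. For $1\leq i\leq 2t$ we have
  $c_0i\log^2(i/\varepsilon)=O(m^{0.9}\log^2m)$, which is at most $m/8$.
  Throughout, $T$ is a uniformly random perfect matching. It contains a given
  $i$-matching, $i\leq 2t$, with probability $(m-i)!/m!\leq(2/m)^i$.

  A \emph{table} of width $j$ is a real function $\alpha$ on the matchings
  with at most $j$ edges that is nondecreasing under inclusion. We extend it
  to any graph by maximizing over such matchings in the graph. A nonempty
  matching with at most $j$ edges is \emph{essential} if its value exceeds
  those of all its proper subsets. The maximum is always attained at an
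  essential matching or at $\emptyset$. A table is \emph{sparse} if, for each
  $i\geq 1$, it has fewer than $(m/8)^i$ essential $i$-matchings. For a
  sparse table of width at most $2t$, the probability that $T$ contains an
  essential $i$-matching is at most $4^{-i}$.

  We assign a sparse table of width $t$ to each node of $F$. An input
  variable is such a table already. For a gate $\psi$ whose arguments have
  tables $\alpha$ and $\beta$, we take three steps.
  \begin{enumerate}
  \item Form the table $\mu(K)=\psi(\alpha(K),\beta(K))$ of width $2t$. Then
    $\mu\leq\psi(\alpha,\beta)$ on all graphs. Equality holds on perfect
    matchings, as the union of the two maximizers is then a matching.
  \item While $\mu$ is not sparse, find an $\varepsilon$-sunflower of
    essential matchings, with intersection $K_0$. Let $h$ be the least value
    of its members. As $K_0$ is a proper subset of each member,
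    $h>\mu(K_0)$. Replace $\mu(K)$ with $\max(\mu(K),h)$ for all
    $K\supseteq K_0$. This changes $\mu(Y)$ only if $Y$ contains $K_0$ but no
    member, which has probability at most $\varepsilon$. The table has at
    most $(m^2+1)^{2t}\leq m^{5t}$ entries, and each round raises an entry
    without creating a new value. Hence there are at most $m^{10t}$ rounds.
  \item Restrict the table to width $t$. It remains sparse, and no value
    increases. The value at $T$ drops with probability at most
    $\sum_{i>t}4^{-i}<4^{-t}$.
  \end{enumerate}
  Let $\alpha$ be the table of the output. By a union bound and the
  monotonicity of the gates, $\alpha(Y)\leq F(Y)$ except with probability
  $2^tm^{10t}\varepsilon\leq m^{-t}$. Likewise,
  $\alpha(T)\geq F(T)\geq\theta$ with probability at least
  $1-2^{-t}\geq 1/2$. With probability at least $2/3$, $T$ contains no
  essential matching, and then $\alpha(T)=\alpha(\emptyset)$. These two
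  events intersect, so $\alpha(\emptyset)\geq\theta$. Thus
  $\alpha(Y)\geq\theta$ for every $Y$.
  \qed
\end{proof}

\subsection{From Abstractions to Circuits}

We can now prove Theorem~\ref{thm:lower}. Let $S=|M|$ and
$t=\lceil 3m^{0.3}\rceil$, so that $S,d\leq 2^{t/3}$.

\medskip\noindent\textbf{Step 1: the network after its first layer.}
Multiply the weighted sum and the value of every hidden neuron by its label.
In these signed quantities, an \incN{} neuron applies $\max(0,\cdot)$ and a
\decN{} neuron applies $\min(0,\cdot)$. By sign-consistency, all edges that
leave hidden neurons now have nonnegative weights. Let
$\ell_u(x)=a_u\cdot x+b_u$ be the signed weighted sum of the first-layer
neuron $u$. Then
\[
  M(x)=G\big((\ell_u(x))_u\big),
\]
where $G$ is Lipschitz and is computed by a monotone real circuit with at
most $(S+1)^2$ gates.

For a merge abstraction $\bar M$, let $\varphi_u(x)$ be the maximum of
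$\ell_v(x)$ over the class of $u$. In Definition~\ref{def:merge}, $z_1$ is
constant on this class, so $\sigma(u)z_1[u]$ is at least the signed
activation of $\varphi_u(x)$. Induction over the layers gives
\begin{equation}
  \label{eq:ideal}
  \bar M(x)\geq G\big((\varphi_u(x))_u\big).
\end{equation}

\medskip\noindent\textbf{Step 2: circuits that do not depend on the query.}
Let $U$ be a set of first-layer neurons, and $J$ a set of input coordinates.
Call $(U,J)$ \emph{admissible} if $|U|=|J|\leq r/2$ and the matrix
$(a_u[e])_{u\in U,e\in J}$ is invertible. There are at most
$(Sd+1)^{r/2}\leq 2^{tr/2}$ admissible pairs.

Fix one. For every coordinate $e\notin J$, let $x^e\in\R^d$ be the unique
vector that is supported on $J\cup\{e\}$, has entry $1$ at $e$, and satisfies
$a_u\cdot x^e=0$ for all $u\in U$. Call $e$ \emph{bad} if
$\|x^e\|_\infty>1$. For each block $j$ that is disjoint from $J$, define a
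function of graphs $Y$ on that block:
\[
  F_{U,J,j}(Y)=\max\Big\{
  G\Big(\big(b_u+m\max_{e\in Y}|a_u\cdot x^e|\big)_u\Big),\
  \mathbf 1[Y\text{ has a bad edge}]\Big\},
\]
where an empty maximum is $0$. This is a monotone real circuit with at most
$(S+1)(S+m^2+2)\leq 2^t$ gates.

We claim that $F_{U,J,j}(T)\geq 3/4$ for every perfect matching $T$. This is
clear if $T$ has a bad edge. Otherwise, $x=\sum_{e\in T}x^e$ lies in
$[-m,m]^d$. Since $J$ avoids block $j$, that block of $x$ is a permutation
matrix. Thus $N_{m,r}(x)\geq 1$ and $M(x)\geq 3/4$. The claim follows from
$\ell_u(x)\leq b_u+m\max_{e\in T}|a_u\cdot x^e|$.

Say that $(U,J)$ \emph{fits} $y$ if $F_{U,J,j}(y_j)<3/4$ for every block $j$
disjoint from $J$. There are at least $r/2$ such blocks, and the $y_j$ are
independent. By Lemma~\ref{lem:circuit}, the probability that some admissible
pair fits $y$ is at most
\[
  2^{tr/2}\,m^{-tr/2}\leq 2^{-r}.
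\]

\medskip\noindent\textbf{Step 3: a small abstraction yields a pair that fits.}
Suppose that $\bar M$ proves query $y$, and has $k\leq r/2$ classes in its
first layer. Choose $\gamma>0$ so that adding $\gamma$ to all arguments of
$G$ raises it by less than $1/4$, and let $\kappa=md^2$. Apply
Lemma~\ref{lem:dominate} to these classes and the functions
$\xi\mapsto\ell_u(\kappa\xi)$, on the space of vectors supported on $y$.
After multiplying the resulting point by $\kappa$, we have a subspace $Z$ of
dimension at most $k$ and a point $x^*$ supported on $y$, with
\[
  s_u:=\varphi_u(x^*)+\gamma-b_u\ >\ \dist(\kappa\,a_u|_y,\,Z)
  \qquad\text{for all }u.
\]
Moreover, $\|x^*\|\leq 96k\kappa\sqrt d\leq 48d^{3.5}/m\leq R$, so
$x^*\in P_y$. By~\eqref{eq:ideal} and the choice of $\gamma$,
\begin{equation}
  \label{eq:reject}
  G\big((b_u+s_u)_u\big)<3/4 .
\end{equation}

Apply Lemma~\ref{lem:skeleton} to the matrix with rows
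$\kappa\,a_u|_y/s_u$. It returns an admissible pair $(U,J)$. Scaling the rows
does not change the vectors $x^e$, so these are the vectors of Step~2. The
lemma says that no $e\in y\setminus J$ is bad, and that
$m|a_u\cdot x^e|\leq s_u$ for all such $e$ and all $u$. Together
with~\eqref{eq:reject}, this shows that $(U,J)$ fits $y$. By Step~2 this has
probability at most $2^{-r}$, which proves Theorem~\ref{thm:lower}.
\qed

\section{Preprocessing That Enables Small Abstractions}
\label{sec:upper}

Theorem~\ref{thm:lower} restricts both the size of $M$ and its labeling. We
now show that it fails if either restriction is removed. In both cases we
design an over-approximation that merges well, and then correct it into an
equivalent network. The next lemma shows that the correction costs little.

\begin{lemma}
  \label{lem:complete}
  Let $A$ be a validly labeled DNN with $L$ hidden layers. Let $N$ have at
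  most $L$ hidden layers, with $N\leq A$ everywhere. Then $N$ has an
  equivalent, validly labeled DNN $M$ with $L+1$ hidden layers and size
  $O(|A|+L|N|)$, which is sign-consistent if $A$ is. For every standard
  abstraction $\bar A$ with layer sizes $k_1,\ldots,k_L$, there is a standard
  abstraction $\bar M\leq\bar A$ with layer sizes at most
  $k_1+2,\ldots,k_L+2,k_L+1$.
\end{lemma}
\begin{proof}
  Write $N=A-\relu(A-N)$, and compute the two terms in parallel. The first
  part is $A$, followed by a layer that copies its last hidden layer,
  including the labels. The second part runs its own copies of $A$ and $N$,
  padding the latter with copy layers, and ends in the neuron $\relu(A-N)$
  with output weight $-1$. Make the second part sign-consistent by splitting
  neurons. Its last layer remains a single \decN{} neuron. Each suffix of $M$
  is a sum of suffixes of the two parts, so the labeling is valid.

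  Merge the first part as in $\bar A$, and partition the added layer like the
  one it copies. This part then computes $\bar A$. In each layer of the
  second part, merge all neurons with equal labels. Its contribution to the
  output is still the negation of a ReLU, and hence is at most zero.
  \qed
\end{proof}

\subsection{Using More Neurons}

\begin{proposition}
  \label{prop:large}
  The network $N_{m,r}$ has an equivalent sign-consistent DNN of size
  $O(r\cdot m!)$, on which every query $y$ is proved by a standard
  abstraction with at most nine neurons.
\end{proposition}
\begin{proof}
  Use a \decN{} neuron $g_e=\relu(1-2d\,x_e)$ for each input, and an \incN{}
  neuron $h_T=\relu(1-\sum_{e\in T}g_e)$ for each perfect matching $T$ of
  each block. Let $A=1/2+r\sum_Th_T$. If all entries of $x$ on some $T$ are
  at least $1/(2d)$, then $A(x)\geq r\geq N_{m,r}(x)$. Otherwise,
  Lemma~\ref{lem:hall} gives $N_{m,r}(x)\leq rm^2/(2d)=1/2\leq A(x)$.

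  Given $y$, use three classes: $\{g_e:e\notin y\}$, $\{g_e:e\in y\}$, and
  the set of all $h_T$. (Here and below, empty classes are omitted.) The
  first class has value at least $1$ on $P_y$. Every $T$ has an edge outside
  $y$, so $h_T$ receives total weight at most $-1$ from the first class, and
  at most $0$ from the second. The third class therefore has value $0$, and
  $\bar A=1/2$ on $P_y$. Lemma~\ref{lem:complete} gives layer sizes at most
  $4$, $3$ and $2$.
  \qed
\end{proof}

\subsection{Using Valid Labels}

The second construction applies to any DNN $N$ and threshold $c$. Fix affine
functions $h_1,\ldots,h_q$ of the input. A set $y\subseteq\{1,\ldots,q\}$
specifies the region
\[
  H_y=\{x:\ h_e(x)\leq 0\text{ for all }e\notin y\}.
\]
A \emph{monotone verifier} is a Boolean function $V(y)$, nondecreasing under
inclusion, such that $V(y)=0$ implies $N\leq c$ on $H_y$. To avoid a
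degenerate case we also require, whenever $V(y)=0$, that $H_y$ be nonempty or
that its constraints include an upper and a lower bound on every input.

For example, the constraints may be all bounds $x_i\leq\theta$ and
$x_i\geq\theta$ with $\theta$ in a finite grid. Any sound procedure for boxes
then defines a monotone verifier, provided that success on a box implies
success on its sub-boxes. One such procedure solves the triangle
relaxation~\cite{ehlers} with neuron bounds from interval arithmetic. Only
the function $V$ has to be monotone. The circuit that computes it may use
negations.

\begin{theorem}
  \label{thm:upper}
  Let $N$ have $L$ hidden layers, and let $V$ be a monotone verifier for $N$,
  $c$ and $h_1,\ldots,h_q$, computed by a Boolean circuit of fan-in two, size
  $s$ and depth $\Delta$. Then $N$ has an equivalent, validly labeled DNN
  $M$, of size polynomial in $|N|$, $q$ and $s$ and with
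  $O(L+\Delta+\log^2q)$ hidden layers, such that the following holds.
  Whenever $V(y)=0$, the query $(H_y,c)$ is proved by a standard abstraction
  of $M$ with at most $q+2$ neurons in the first layer and at most eight in
  every other layer. If $h_e(x)=x_e$ for all $e$, then four neurons suffice
  in the first layer.
\end{theorem}

We may assume that $V(\emptyset)=0$, as otherwise there are no queries to
prove. The construction uses the Lov\'asz extension~\cite{lovasz} of $V$,
\[
  \hat V(z)=\int_0^\infty V(\{e:z_e>\theta\})\,d\theta ,\qquad z\in\R^q .
\]
This function is nondecreasing, ignores negative entries, and equals $V(y)$
at the indicator vector $\mathbf 1_y$.

\begin{lemma}
  \label{lem:lovasz}
  The function $\hat V$ is computed by a DNN $E$ without biases, of size
  polynomial in $q$ and $s$ and depth $O(1+\Delta+\log^2q)$, whose hidden
  neurons all take values in $\{0,1\}$ on inputs in $\{0,1\}^q$.
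\end{lemma}
\begin{proof}
  The first layer applies a ReLU to each input, so we may assume $z\geq 0$.
  Nonnegative values can be copied from layer to layer as needed. Sort $z$
  into $z_{(1)}\geq\cdots\geq z_{(q)}$ with a sorting network of depth
  $O(\log^2q)$~\cite{batcher}, using
  \[
    \max(a,b)=\relu(b+\relu(a-b)),\qquad\min(a,b)=\relu(a-\relu(a-b)).
  \]
  Put $z_{(q+1)}=0$. For each $i\leq q$, compute the gap
  $g_i=z_{(i)}-z_{(i+1)}$ and, for each $e$, the value
  \[
    \relu(z_e-z_{(i+1)})-\relu(z_e-z_{(i)})
    =g_i\cdot\mathbf 1[z_e\geq z_{(i)}].
  \]
  Run a copy of the Boolean circuit on these values, with $g_i$ standing for
  true. Negation is $\relu(g_i-a)$, and conjunction is $\relu(a+b-g_i)$. The
  sum of the $q$ results is
  $\sum_ig_iV(\{e:z_e\geq z_{(i)}\})=\hat V(z)$. On a Boolean input, every
  neuron just described has value $0$ or $1$.
  \qed
\end{proof}

The network $E$ need not have any valid labeling. We will create one by
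adding large terms that cancel on every input.

\begin{proof}[of Theorem~\ref{thm:upper}]
  \emph{An over-approximation.} For $y$ with $V(y)=0$, let $\theta_y(x)$ be
  the maximum of $0$ and the values $h_e(x)$, $e\notin y$. There is a
  constant $\Lambda\geq 0$ such that $N(x)\leq c+\Lambda\theta_y(x)$ for all
  $x$. If $H_y$ is nonempty, this holds because $N$ is Lipschitz and, by
  Hoffman's bound~\cite{hoffman}, $\dist(x,H_y)=O(\theta_y(x))$. If $H_y$ is
  empty, then $\theta_y$ has a positive minimum, and the bounds on the inputs
  give $1+\|x\|=O(\theta_y(x))$, which again suffices. Take one $\Lambda$ for
  all of the finitely many $y$.

  Given $x$, let $z=(h_e(x))_e$. The integrand that defines $\hat V(z)$
  equals $1$ exactly on $[0,\hat V(z))$. Hence $y=\{e:z_e>\hat V(z)\}$
  satisfies $V(y)=0$ and $\theta_y(x)\leq\hat V(z)$. It follows that
  \[
    N(x)\leq A(x):=c+\Lambda\hat V(h_1(x),\ldots,h_q(x))
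    \qquad\text{for all }x.
  \]

  \emph{A valid labeling.} We compute $A$ as follows. The first layer
  consists of the neurons $\relu(h_e(x))$, and the second layer copies them.
  Both are labeled \incN{}. They are followed by the hidden layers of $E$,
  padded with copy layers so that there are at least $L$ in total. Let $K$
  bound the Lipschitz constants of all suffixes of $\Lambda E$. In each
  hidden layer $i$ of $E$, we make two changes.
  \begin{itemize}
  \item Each neuron $v$ is labeled \incN{}, and receives a \decN{}
    \emph{twin} $v'$. The twin has the incoming edges of $v$, but none of its
    outgoing edges.
  \item We add an \incN{} neuron $p_i$ and a \decN{} neuron $p'_i$. Let
    \[
      \tau_i=p_i-p'_i+K\sum_{v\text{ in layer }i}(v-v').
    \]
    We set $p_1=p'_1=0$, $p_{i+1}=\relu(\tau_i)$ and
    $p'_{i+1}=\relu(-\tau_i)$.
  \end{itemize}
  The output is $c+\Lambda E$, plus the last $\tau_i$.

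  Assign arbitrary values to one of these layers, $i$. In all later layers
  each neuron agrees with its twin, so $\tau_i$ reaches the output unchanged.
  The suffix is therefore $c+\Lambda E^{[i]}+\tau_i$, where $E^{[i]}$ reads
  only the original neurons. By the choice of $K$, it is nondecreasing in
  each $v$. It is also nondecreasing in $p_i$, and nonincreasing in each $v'$
  and in $p'_i$. At the two initial layers, the suffix is $c+\Lambda\hat V$,
  which is nondecreasing. Thus the network computes $A$, and its labeling is
  valid.

  \emph{The abstraction.} Let $V(y)=0$ and $x\in H_y$. Leave the first layer
  unmerged, and partition the second into $y$ and its complement. These two
  classes have values $\alpha:=\sum_{e\in y}\relu(h_e(x))$ and $0$. If
  $h_e(x)=x_e$, we may partition the first layer in the same way, and both
  layers then have the values $\alpha$ and $0$.

  In each later layer, group the original neurons according to their value,
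  $1$ or $0$, in the evaluation of $E$ on $\mathbf 1_y$. Group the twins in
  the same way, and leave $p_i$ and $p'_i$ alone. This gives at most six
  classes. We claim that the two $1$-classes have value $\alpha$, and that
  all other classes have value $0$.

  Assume the corresponding statement for the preceding layer, where class $y$
  of the second layer counts as a $1$-class. The only class with a nonzero
  value that feeds an original neuron or a twin is the preceding $1$-class of
  original neurons. As $E$ has no biases, the total weight from this class to
  $v$ or $v'$ is the weighted sum of $v$ in the evaluation of $E$ on
  $\mathbf 1_y$. That sum is exactly $1$ throughout a $1$-class, and at most
  $0$ throughout a $0$-class. Taking a maximum or a minimum preserves both
  facts, so these classes have values $\alpha$ and $0$. The contributions of
  original neurons and twins to each $\tau_i$ cancel, so $p_i=p'_i=0$. This
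  proves the claim.

  The abstract output is thus $c+\Lambda\alpha E(\mathbf 1_y)=c$. An
  application of Lemma~\ref{lem:complete} completes the proof.
  \qed
\end{proof}

The partition in this proof is found by running the verifier $V$, and the
constants $\Lambda$ and $K$ may be very large. Theorem~\ref{thm:upper} is
therefore a statement about what merging can express. It does not give a
procedure that is faster than $V$.

\section{Comparing the Three Regimes}
\label{sec:comparison}

We now choose parameters for which all three results apply to the same
networks and the same queries.

\begin{corollary}
  Let $m=\lceil\log_2^4r\rceil$ and $n=|N_{m,r}|$, with $r$ tending to
  infinity.
  \begin{enumerate}
  \item For any equivalent sign-consistent DNNs of size $n^{O(1)}$, with
    probability $1-o(1)$ over $y$, every merge abstraction that proves query
    $y$ has $\Omega(n/\log^8n)$ neurons.
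  \item There are equivalent sign-consistent DNNs of size $2^{O(\log^5n)}$ on
    which every query $y$ is proved by a standard abstraction with at most
    nine neurons.
  \item There are equivalent, validly labeled DNNs of size $n^{O(1)}$ on
    which every query $y$ is proved by a standard abstraction with
    $\log^{O(1)}n$ neurons.
  \end{enumerate}
\end{corollary}
\begin{proof}
  We have $r=\Theta(n/\log^8n)$, and $2^{m^{0.3}}\geq 2^{\log_2^{1.2}r}$
  eventually exceeds every polynomial in $n$. The first two items follow from
  Theorem~\ref{thm:lower} and Proposition~\ref{prop:large}.

  For the third, take $h_e(x)=x_e$ and $c=1/2$, and let $V(y)=1$ exactly when
  some $y_j$ has a perfect matching. This is a monotone verifier by
  Lemma~\ref{lem:hall}, and $P_y\subseteq H_y$. Matching is decidable in
  polynomial time, so $V$ has circuits of size $r\,m^{O(1)}$ and depth
  $m^{O(1)}+O(\log r)$. Apply Theorem~\ref{thm:upper}.
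  \qed
\end{proof}

The first bound is tight up to its polylogarithmic factor, because $N_{m,r}$
is sign-consistent and proves every query with no merging. Larger blocks
extend it to much larger networks $M$. For any fixed $0<\varepsilon<1$,
taking $m=\lceil r^{\varepsilon/2}\rceil$ in Theorem~\ref{thm:lower} gives a
lower bound of $n^{1-\varepsilon}$ neurons against sign-consistent
preprocessing of size $2^{n^\delta}$, for some $\delta>0$ and all large $n$.

\section{Related Work}
\label{sec:related}

The closest work is~\cite{egk} and its extension by Liu et al.~\cite{narv}.
Both use a fixed sign-consistent preprocessing, and evaluate the resulting
abstractions experimentally. We are not aware of an earlier lower bound on
abstraction size that allows the preprocessing to vary, or of a separation
between valid and sign-consistent labels. Other schemes produce networks with
set-valued weights~\cite{inn,ann}, cluster neurons by their observed
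behavior~\cite{deepabstract}, or combine merging with separately computed
bounds~\cite{cohen,narv}. Theorem~\ref{thm:lower} makes no claim about steps
that fall outside Definition~\ref{def:merge}. In particular, it cannot extend
to the use of arbitrary computed bounds, since linear programming bounds
settle our queries on their own.

The effect of changing a network's representation has been studied for
interval analysis. Interval-certifiable networks are universal
approximators~\cite{baader}, although constructing them is computationally
hard~\cite{wang} and complete precision is unattainable in
general~\cite{mirman}. For Boolean circuits, Ikenmeyer et al.~\cite{hazard}
derived lower bounds on circuits that are precise under three-valued
evaluation from monotone circuit lower bounds. That reduction suggested ours.
These results concern analyses that bound each node separately, whereas a
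merge abstraction is analyzed exactly and can always be refined until it is
precise. Lemmas~\ref{lem:dominate} and~\ref{lem:skeleton}, and the argument
over independent blocks, bridge this gap. Hertrich and Loho~\cite{hertrich}
bound the size of monotone and input-convex networks through extension
complexity. Sign-consistency, in contrast, costs only a factor of two in
size, and its limitations appear only once neurons are merged.

The circuit lower bound behind Lemma~\ref{lem:circuit} is due
to~\cite{matching}. The self-consistent weights in Lemma~\ref{lem:dominate}
are in the spirit of Lewis weights~\cite{lewis}. The cancelling terms in
Theorem~\ref{thm:upper} resemble the slice-function technique of circuit
complexity~\cite{berkowitz}, where monotonicity is likewise arranged away
from the inputs of interest.

\section{Conclusion}
\label{sec:conclusion}

Preprocessing can decide whether neuron merging succeeds. If it is
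query-independent, sign-consistent and of polynomial size, then there are
easy queries on which no merge abstraction saves more than a polylogarithmic
factor, whichever refinement heuristic is used. The same queries have very
small abstractions once the labels are required only to be valid.

Several questions remain. We do not know whether the lower bound can be
raised to $\Omega(n)$, or whether it holds for a network with one hidden
layer. It would also be useful to have a corresponding result for networks
with set-valued weights. Finally, Theorem~\ref{thm:upper} suggests looking
for neurons in trained networks that are monotone for reasons other than the
signs of their weights, and testing whether this leads to smaller
abstractions in practice.

\end{document}
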